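\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\ind{\mathbf{1}}

\title{Almost Optimal Algorithms for Linear Regression\\
from Untrusted Sources with Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust methods for pooling regression data usually require the sources of the
data to have similar covariates. We remove this requirement and study
\underline{lin}ear \underline{r}egression from \underline{u}ntrusted
\underline{s}ources (LinRUS). There are $N$ sources with arbitrary
$d$-dimensional designs, $f$ of them are adversarial, and every honest source
wants accurate predictions on its own design. When the noise scales have moments
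of order $p\in[2,\infty]$ and $N\ge df$, we show that the minimax total squared
error is $df^{1/2+1/p}+fd^{2/p}$, up to one logarithmic factor in the second
term. For every $N>f$, the rate is $\widetilde\Theta(d\sqrt f+f)$ under Gaussian
noise and $\Theta(df)$ under finite variance. If the adversary cannot see the
honest data, the Gaussian rate drops to $\widetilde\Theta(d+f)$. Our algorithms
build on two devices from heavy-tailed linear bandits: comparing least-squares
estimates of groups in the design norm, and truncating after whitening. The
finite-variance rate is attained in polynomial time. Under a hardness assumption
for noisy parities, the sub-Gaussian rate cannot be.
\end{abstract}

\section{Introduction}
Multi-source learning lets several parties fit a common model by pooling their
data. For linear regression in $d$ dimensions with unit noise, the gain is easy
to state. If $N$ sources work alone, their squared prediction errors can add up
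to $Nd$. If they share a parameter and pool their data, the errors add up to at
most $d$. This holds however much their covariates differ.

Pooling fails when $f$ of the sources may lie. The known repairs assume that the
honest sources resemble each other. They require identical distributions (Chen
et al., 2017; Yin et al., 2018), well-conditioned designs (Duan and Wang, 2023),
or designs that are balanced against their average (Kim, 2026). Chen et al.\
(2023) allow arbitrary batch sizes, but only in dimension one. Such assumptions
exclude many cases of interest. A few large hospitals may hold most of the data,
and a rare covariate may be observed at only a handful of sites.

Without these assumptions, an honest majority is of little help, because the
adversary can outnumber the honest sources that carry information about a given
direction. A single common estimate can then have unbounded error. One can still
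give each source its own estimate, as in multi-task learning. This leaves the
following question open.

\begin{center}
\emph{With no assumption on the designs, how much of the gain from pooling
survives $f$ adversarial sources?}
\end{center}

We answer it by starting from the work of Shao et al.\ (2018) on heavy-tailed
linear bandits. Their algorithm MENU computes a least-squares estimate (LSE) on
each of several groups of observations, and keeps one that is close to most
others in the design norm. Their algorithm TOFU truncates responses after
weighting them by the whitened design. Neither device needs a well-conditioned
design, which makes them suitable here.

There are three obstacles. First, the groups in MENU share one design, because
the learner repeats its actions, whereas our groups do not. Second, a median
needs most groups to be clean, which costs a factor $f$. Third, to beat that
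factor one must reconcile exponentially many credible groups, which may share
only a few informative sources.

\paragraph{Our Results.}
Suppose for now that the honest sources have the same parameter. The theorems
also allow different parameters, at an optimal additive cost.
\begin{itemize}
\item We prove the lower bound $\Omega(df^{1/2+1/p}+fd^{2/p})$ for $N\ge df$,
when the noise scales have $p$ moments. For standard Gaussian noise we prove
$\Omega(d\sqrt f+f)$ for all $N>f$.
\item We give an algorithm, MISO, in which every source takes a median of LSEs
in its own norm. It runs in polynomial time and has risk $O(df)$, which is
optimal under finite variance.
\item Our main algorithm, TACO, matches the lower bound for every
$p\in[2,\infty]$, up to a factor $\log(eN/f)$ in the second term.
\item A third algorithm, SOUP, has risk $O(d+f\log(eN/f))$ under Gaussian noise
when the adversary does not see the honest data. Thus the term $d\sqrt f$ is the
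price of letting it see them.
\end{itemize}

\section{Preliminaries and Related Work}
We fix notation, define the problem, and then review earlier work.

\subsection{Notations}
Let $[N]=\{1,\dots,N\}$, and let $\|\cdot\|$ be the Euclidean norm. Source $i$
reports a design $X_i\in\R^{n_i\times d}$ and responses $y_i\in\R^{n_i}$. Empty
batches ($n_i=0$) are allowed. For $G\subseteq[N]$, the symbols $X_G$ and $z_G$
stack the blocks indexed by $G$. Write $V_G=X_G^\top X_G$,
$\|\Delta\|_G=\|X_G\Delta\|$ and $\|\Delta\|_i=\|X_i\Delta\|$. Let $P_G$ be the
orthogonal projection onto the column space of $X_G$. The squared whitened score
of $z$ on $G$ is
\[
Q_G(z)=\|P_Gz_G\|^2=\|V_G^{-1/2}X_G^\top z_G\|^2,
\]
where the inverse is a pseudo-inverse and $Q_\emptyset=0$. It satisfies
\begin{equation}\label{eq:Q}
|\langle X_G\Delta,z_G\rangle|\le\|\Delta\|_G\sqrt{Q_G(z)},\qquad
Q_G(z)=\max_\Delta\sum_{i\in G}\bigl(2\langle X_i\Delta,z_i\rangle-\|\Delta\|_i^2\bigr).
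\end{equation}

Let $h(x)=x\log(eN/x)$ on $(0,N]$, with $h(0)=0$ and $h(x)=N$ for $x>N$. This
function is concave and nondecreasing, and $h(2x)\le2h(x)$. Put
$h_G=h(\min\{|G|,N-|G|\})$. For $k\le N$ we have $\binom Nk\le e^{h(k)}$ and
$h(k)\ge k$, so
\begin{equation}\label{eq:kraft}
\sum_{G\subseteq[N]}e^{-2h_G}\le2\sum_{k\ge0}e^{-k}\le3.2.
\end{equation}
A random vector $b$ is $M$-sub-Gaussian if
$\E e^{\langle v,b\rangle}\le e^{M^2\|v\|^2/2}$ for all $v$. Tildes hide
logarithmic factors.

\subsection{Learning Setting}
\begin{definition}[LinRUS]
Let $1\le f<N$ and $A\ge0$. An instance has an unknown set $H\subseteq[N]$ of
honest sources, with $|H|\ge N-f$. Each $i\in H$ has an arbitrary fixed design
$X_i$ and reports it together with $y_i=X_i\theta_i^*+\eta_i$. The parameters
satisfy
\[
\sum_{i\in H}\|\theta_i^*-\theta^\circ\|_i^2\le A
\quad\text{for some }\theta^\circ\in\R^d.
\]
An adversary, who knows the instance, chooses the designs and responses of the
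other sources. An algorithm $\mathcal A$ sees all reports and returns
$\hat\theta_1,\dots,\hat\theta_N$. Its risk is
\[
R(\mathcal A)=\E\sum_{i\in H}\|\hat\theta_i-\theta_i^*\|_i^2 .
\]
\end{definition}

The adversary is \emph{adaptive} if it sees the honest data before reporting.
This is our default. It is \emph{oblivious} if its reports are independent of
the honest noise $\eta=(\eta_i)_{i\in H}$. The algorithm draws its own
randomness after all reports are made.

For $p\in[2,\infty]$, the noise belongs to the class $\N_p$ if there are random
scales $\sigma_i\ge0$ with $\|\sigma_i\|_{L_p}\le1$ such that
\[
\E\Bigl[\exp\sum_{i\in H}\langle v_i,\eta_i\rangle\Bigm|\sigma\Bigr]
\le\exp\Bigl(\frac12\sum_{i\in H}\sigma_i^2\|v_i\|^2\Bigr)
\quad\text{for all }(v_i).
\]
The scales may be dependent, as with a volatility shock shared by several
sources. The class $\N_\infty$ is that of $1$-sub-Gaussian noise. After
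rescaling, $\N_p$ contains multivariate Student's $t$ noise with more than $p$
degrees of freedom. Every member of $\N_2$ satisfies $\E\eta\eta^\top\preceq I$.

Separate outputs are necessary. With $d=f=1$ and two nonempty batches that
disagree by an arbitrarily large amount, no common estimate is good for both
possible choices of the liar.

\subsection{Related Work}
Learning from untrusted batches with a common distribution was studied by Qiao
and Valiant (2018) and Konstantinov et al.\ (2020). In distributed estimation
with identical sources, the geometric median of means gives an error of order
$df$ in our units (Chen et al., 2017), and Yin et al.\ (2018) improve the
dependence on $f$. Work on linear bandits with adversarial agents assumes common
or identically distributed decision sets (Jadbabaie et al., 2022; Mitra et al.,
2022).

For unequal sources, Gupta and Vaidya (2020) show that exact recovery of a
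common solution requires redundancy. Chen et al.\ (2023) estimate a scalar mean
from batches of arbitrary sizes. They also show that a common estimate cannot
exploit the few largest batches.

The closest results are in robust multi-task learning, which also returns one
estimate per source. For equal sample sizes, well-conditioned designs and $A=0$,
the bounds of Duan and Wang (2023) give $\widetilde O(d+df^2/N)$ in our units.
Kim (2026) replaces eigenvalue bounds by a balancedness constant. When that
constant is large, the guarantee reverts to that of working alone. Our bounds
involve no such constant.

Qiao (2018) allows arbitrary distributions in collaborative PAC learning with
adversaries. There the labels are noiseless, samples are drawn adaptively, and
every honest user must reach the same accuracy. The optimal overhead is linear
in $f$. Christiano (2016) gives online guarantees for every subset of users, an
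idea that we use in SOUP. A gap between oblivious and adaptive contamination is
known for mean testing (Canonne et al., 2023).

\section{Lower Bound}
The following construction shows where $\sqrt f$ comes from. Arrange $m^2\le f$
sources in an $m\times m$ grid, each with design $I_d$. Draw independent
standard Gaussian vectors $\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_m$, and
let source $(a,b)$ report
\begin{equation}\label{eq:grid}
y_{ab}=\alpha_a+\beta_b .
\end{equation}
Row $a$ is an exact Gaussian sample with mean $\alpha_a$. Column $b$ is an exact
Gaussian sample with mean $\beta_b$. Any one of these $2m$ lines could be the
honest one. Each source must therefore hedge between its row and its column, at
a cost of order $d$, and the honest line pays this cost $m$ times.

\begin{thm}[Lower Bound of LinRUS]\label{thm:lb}
There is an absolute constant $c>0$ such that, for all $d\ge1$, $1\le f<N$ and
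$A\ge0$, the worst-case risk of every algorithm is at least
\begin{enumerate}
\item[(i)] $c\bigl(\min\{A,Nd\}+df^{1/2+1/p}+f\min\{d,N/f\}^{2/p}\bigr)$ for
noise in $\N_p$, where $p\in[2,\infty]$;
\item[(ii)] $c\bigl(\min\{A,Nd\}+d\sqrt f+f\bigr)$ for standard Gaussian noise;
\item[(iii)] $c\bigl(\min\{A,Nd\}+d+f\bigr)$ for standard Gaussian noise and an
oblivious adversary.
\end{enumerate}
\end{thm}

For part (i), about $\sqrt f$ honest sources receive unusually large noise. The
adversary makes about $\sqrt f$ copies of each of them. Every outlier then looks
like a member of a small honest group with a different parameter. The proof is
in Appendix~\ref{apx:lb}.

\paragraph{Remark 1.}
In the bandit problem of Shao et al.\ (2018), finite variance gives the same
exponent of the horizon as sub-Gaussian noise. Here every finite $p$ changes the
exponent of $f$ when $d$ is large. In the hard instances the adversary is strong
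among the informative sources, although it may control an arbitrarily small
fraction of all sources. The term $df^{1/2+1/p}$ holds with independent sources.
Our proof of the last term in (i) uses dependent scales.

\section{Algorithms and Upper Bounds}
We present three algorithms: \underline{m}edian \underline{i}n each
\underline{s}ource's \underline{o}wn norm (MISO), \underline{t}runcation
\underline{a}nd \underline{c}entering of \underline{o}verlapping groups (TACO),
and \underline{s}pecialists \underline{o}ver \underline{u}ntrusted
\underline{p}ools (SOUP). None of them needs to know $A$. If $A>Nd$, separate
LSEs give risk at most $Nd$, which is optimal by Theorem~\ref{thm:lb}.

\subsection{MISO and Risk}
\paragraph{Description of MISO.}
MISO partitions the sources many times and computes an LSE in every cell. Each
source then applies the selection rule of MENU to the cells that contain it.
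This rule is the metric median studied by Hsu and Sabato (2016). The change from
MENU is that each source measures distances in its own norm. The squared errors
of the members of a cell then add up to the error of the cell's LSE in the
cell's norm, which is controlled for every design. The partitions form a
superimposed code in the sense of Kautz and Singleton (1964).

\begin{algorithm}[h]
\caption{Median in each source's own norm (MISO)}
\begin{algorithmic}[1]
\STATE \textbf{input} $f$, $\{(X_i,y_i)\}_{i=1}^N$; set
$L=\lceil48f\log N\rceil$
\STATE Draw $L$ partitions, each placing every source independently and
uniformly in one of $8f$ cells
\STATE Redraw until every two sources share a cell in at most $L/(4f)$ partitions
\FOR{$i=1,\dots,N$}
\STATE For $l\in[L]$, let $\phi_{i,l}$ be the minimum-norm LSE on the cell of
$i$ in partition $l$
\STATE Let $r_{i,l}$ be the least $r$ such that
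$\|\phi_{i,l}-\phi_{i,s}\|_i\le r$ for more than $L/2$ indices $s$
\STATE Output $\hat\theta_i=\phi_{i,l}$ for an $l$ that minimizes $r_{i,l}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[Risk Analysis for MISO]\label{thm:miso}
MISO runs in expected polynomial time. If $\E\eta\eta^\top\preceq I$, then
\[
R(\mathrm{MISO})\le36(A+8df).
\]
\end{thm}

The proof is in Appendix~\ref{apx:miso}.

\paragraph{Remark 2.}
With Theorem~\ref{thm:lb}, this determines the minimax risk for $p=2$ up to an
absolute constant. For $A=0$ the bound does not depend on $N$, on the sample
sizes or on the designs.

\subsection{TACO and Risk}
\paragraph{Description of TACO.}
TACO considers every possible account of the data. An \emph{explanation} is a
tuple $w=(S,\theta,o,b,t)$ with $|S|\ge N-f$ and
\[
y_S=X_S\theta+o+b+t .
\]
It claims that $S$ is honest. It splits the residual into an offset $o$ due to
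unequal parameters, a body $b$ at noise level $M$, and a tail $t$. We charge for
the three parts separately.

The whitened score of the body is truncated on every subgroup, and the excess is
charged:
\[
c_G=M^2(2d+8h_G),\qquad u_G=(Q_G(b)-c_G)_+,\qquad u=\sum_{G\subseteq S}u_G .
\]
The tail is charged through random groups, as in a median of means. Let $B$
contain each element of $S$ independently with probability $q=1/(2f)$. Let
$t^{(i)}$ equal $t$ on block $i$ and zero elsewhere. Define
\[
D_i=\E_B\bigl[Q_B(t^{(i)})\mid i\in B\bigr],\qquad
\tau=\frac1q\,\E_BQ_B(t)+\sum_{i\in S}D_i .
\]
The cost of the explanation is
\begin{equation}\label{eq:rho}
\rho(w)=M^2\Gamma+\|o\|^2+\sqrt f\,u+\tau,
\qquad\text{where }\Gamma=d\sqrt f+h(f).
\end{equation}
TACO returns estimates that are close to every explanation at once, relative to
its cost.

\begin{algorithm}[h]
\caption{Truncation and centering of overlapping groups (TACO)}
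\begin{algorithmic}[1]
\STATE \textbf{input} $f$, $M>0$, $\{(X_i,y_i)\}_{i=1}^N$
\STATE For each explanation $w$, let
$C_w=\{(\theta_1,\dots,\theta_N):
\sum_{i\in S}\|\theta_i-\theta\|_i^2\le1500\,\rho(w)\}$
\STATE Output a point $(\hat\theta_1,\dots,\hat\theta_N)\in\bigcap_wC_w$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Risk Analysis for TACO]\label{thm:taco}
The intersection in TACO is nonempty for every data set. Suppose that
$\eta=b+t$, where $b$ is $M$-sub-Gaussian and $\E tt^\top\preceq\nu I$. Then,
for an absolute constant $C$,
\begin{equation}\label{eq:taco}
R(\mathrm{TACO})\le C\Bigl(A+M^2\bigl(d\sqrt f+f\log\tfrac{eN}f\bigr)+\nu df\Bigr).
\end{equation}
In particular, for noise in $\N_p$ and $M=(df/\Gamma)^{1/p}$,
\[
R(\mathrm{TACO})\le2C\Bigl(A+df^{\frac12+\frac1p}
+fd^{\frac2p}\bigl(\log\tfrac{eN}f\bigr)^{1-\frac2p}\Bigr).
\]
\end{thm}

The main difficulty is to show that the intersection is nonempty. As in the
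analysis of MENU, two credible groups must agree where they overlap. By duality,
it suffices to bound a conditional variance under an arbitrary distribution over
explanations.

Consider the sources that are declared honest with probability about
$\pi\le1/2$. There are at most $2f$ of them. For $M=1$, comparing explanations
on their overlap costs about $d/\pi$. Treating these sources one at a time costs
about $\pi fd$. The smaller of the two is at most $d\sqrt f$.
Appendix~\ref{apx:taco} gives the full proof.

Testing all subgroups is a form of resilience (Steinhardt et al., 2018). The
passage from pairwise bounds to a common point follows the classical proof of
Kirszbraun's theorem. Sampling at rate about $1/f$ to avoid faults is a device
of Dinitz and Krauthgamer (2011).

\paragraph{Remark 3.}
Theorems~\ref{thm:lb} and~\ref{thm:taco} match up to the logarithm when
$N\ge df$. They also match for all $N>f$ if $f\le d^2$ or $p\in\{2,\infty\}$.
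Outside these cases, a factor of at most $(df/N)^{2/p}$ remains in addition to
the logarithm.

The upper bound also holds for independent centered noise entries $\xi$ with
$\E|\xi|^p\le1$. To see this, take the centered version of
$\xi\ind\{|\xi|\le M\}$ as the body, so that $\nu=M^{2-p}$. We do not claim
optimality for that class.

\subsection{SOUP and Risk}
\paragraph{Description of SOUP.}
SOUP is designed for Gaussian noise and an oblivious adversary. It clones the
data into two independent copies (Nemirovski, 2000) and computes an LSE for
every group on the first copy. On the second copy, it treats each group as a
specialist that predicts only for its own members (Freund et al., 1997;
Christiano, 2016).

Predictions use a continuous version of the progressive mixture rule (Catoni,
2004). Let $\lambda$ be a finitely supported distribution on vectors $c$, and
let $z$ be an observation. Draw a standard Brownian bridge $\zeta$ and put
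$Z_s=sz+\sqrt2\,\zeta_s$. Let $m_s$ be the mean of $\lambda$ after reweighting
by $\exp(\langle c,Z_s\rangle/2-s\|c\|^2/4)$. Define
$\mathrm{Mix}(\lambda,z)=\int_0^1m_s\,ds$. Below, $\varphi$ is the density of
$N(0,2I)$ in the appropriate dimension.

\begin{algorithm}[h]
\caption{Specialists over untrusted pools (SOUP)}
\begin{algorithmic}[1]
\STATE \textbf{input} $\{(X_i,y_i)\}_{i=1}^N$
\STATE Draw $g\sim N(0,I)$ and set $y'=y+g$, $y''=y-g$
\STATE For $S\subseteq[N]$, set $c^S=P_Sy'_S$ and $W_0(S)\propto e^{-2h_S}$,
with total weight one
\FOR{$i=1,\dots,N$}
\STATE Let $\lambda_i$ be the law of $c_i^S$ when $S\sim W_{i-1}$ is conditioned
on $i\in S$
\STATE Output $\hat\theta_i$ with
$X_i\hat\theta_i=\mathrm{Mix}(\lambda_i,y_i'')$
\STATE Set $a_i=\sum_c\lambda_i(c)\varphi(y_i''-c)$
\STATE Set $W_i(S)=W_{i-1}(S)\varphi(y_i''-c_i^S)/a_i$ if $i\in S$, and
$W_i(S)=W_{i-1}(S)$ otherwise
\ENDFOR
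\end{algorithmic}
\end{algorithm}

\begin{thm}[Risk Analysis for SOUP]\label{thm:soup}
For standard Gaussian noise and an oblivious adversary,
\[
R(\mathrm{SOUP})\le A+2d+8f\log\tfrac{eN}f+5.
\]
\end{thm}

The proof is in Appendix~\ref{apx:soup}.

\paragraph{Remark 4.}
SOUP does not need $f$. It covers Gaussian multi-task regression with
independent noise, in which outlier tasks have unrelated parameters. For $A=0$
and $d\ge h(f)$, the minimax risk is $\Theta(d)$ against an oblivious adversary
and $\Theta(d\sqrt f)$ against an adaptive one.

\section{Comparison and Discussions}
Table~\ref{tab} collects the guarantees. They are worst-case over designs.
Better bounds can hold for well-conditioned designs, as in Duan and Wang (2023).

\begin{table}[h]
\centering
\caption{Risk for arbitrary designs with $A=0$.}\label{tab}
\begin{tabular}{lllll}
\toprule
algorithm & noise & adversary & risk & polynomial time\\
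\midrule
separate LSEs & finite variance & adaptive & $Nd$ & yes\\
MISO & finite variance & adaptive & $O(df)$ & yes\\
TACO & $\N_p$ & adaptive & $\widetilde O(df^{1/2+1/p}+fd^{2/p})$ & no\\
TACO & sub-Gaussian & adaptive & $\widetilde O(d\sqrt f+f)$ & no\\
SOUP & Gaussian & oblivious & $\widetilde O(d+f)$ & no\\
\bottomrule
\end{tabular}
\end{table}

There is evidence that the inefficiency of TACO is unavoidable. In learning
parity with noise (LPN), a secret $s\in\{0,1\}^n$ is uniform. A sample is a
uniform $x\in\{0,1\}^n$ with label $(-1)^{\langle s,x\rangle}$, flipped with
probability $1/8$. The task is to distinguish such samples from samples with
uniform labels. The best known running time is $2^{O(n/\log n)}$ (Blum et al.,
2003).

\begin{prop}[Hardness of the Sub-Gaussian Rate]\label{prop:lpn}
Assume that, for some $\gamma_0\in(1/2,1)$, LPN cannot be solved with advantage
$1/2$ in time $2^{n^{\gamma_0}}$. Then, for every constant $C$, no
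polynomial-time algorithm has risk at most $C(d\sqrt f+f)\log^C(Nd)$ on all
instances with $A=0$ and noise in $\N_\infty$.
\end{prop}

The proof, in Appendix~\ref{apx:lpn}, interpolates a parity by a low-degree
polynomial, as in Daniely (2016). It uses bounded noise and does not cover
exactly Gaussian noise.

\section{Conclusion}
We have determined, up to one logarithm, the price of $f$ adversarial sources in
linear regression with arbitrary designs. In high dimension, they multiply the
risk of pooling by $f^{1/2+1/p}$. The factor is $f$ under finite variance and
$\sqrt f$ under Gaussian noise. It is constant under Gaussian noise if the
adversary cannot see the honest data. It remains open to decide whether the
logarithm is needed, to close the remaining case in Remark~3, and to find the
best sub-Gaussian risk attainable in polynomial time.

\begin{thebibliography}{99}\small
\bibitem{bkw} A.~Blum, A.~Kalai, and H.~Wasserman. Noise-tolerant learning, the
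parity problem, and the statistical query model. \emph{Journal of the ACM}, 2003.
\bibitem{chlln} C.~Canonne, S.~B. Hopkins, J.~Li, A.~Liu, and S.~Narayanan. The
full landscape of robust mean testing: Sharp separations between oblivious and
adaptive contamination. In \emph{FOCS}, 2023.
\bibitem{cat} O.~Catoni. \emph{Statistical Learning Theory and Stochastic
Optimization}. Springer, 2004.
\bibitem{csx} Y.~Chen, L.~Su, and J.~Xu. Distributed statistical machine
learning in adversarial settings: Byzantine gradient descent. \emph{POMACS}, 2017.
\bibitem{czz} Y.~Chen, X.~Zhang, K.~Zhang, M.~Wang, and X.~Zhu. Byzantine-robust
online and offline distributed reinforcement learning. In \emph{AISTATS}, 2023.
arXiv:2206.00165.
\bibitem{chr} P.~Christiano. Collaborative prediction with expert advice.
arXiv:1603.06265, 2016.
\bibitem{dan} A.~Daniely. Complexity theoretic limitations on learning
halfspaces. In \emph{STOC}, 2016.
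\bibitem{dk} M.~Dinitz and R.~Krauthgamer. Fault-tolerant spanners: Better and
simpler. In \emph{PODC}, 2011.
\bibitem{dw} Y.~Duan and K.~Wang. Adaptive and robust multi-task learning.
\emph{Annals of Statistics}, 2023.
\bibitem{fssw} Y.~Freund, R.~Schapire, Y.~Singer, and M.~Warmuth. Using and
combining predictors that specialize. In \emph{STOC}, 1997.
\bibitem{gv} N.~Gupta and N.~Vaidya. Fault-tolerance in distributed
optimization: The case of redundancy. In \emph{PODC}, 2020.
\bibitem{hs} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation
with heavy tails. \emph{JMLR}, 2016.
\bibitem{jlqt} A.~Jadbabaie, H.~Li, J.~Qian, and Y.~Tian. Byzantine-robust
federated linear bandits. arXiv:2204.01155, 2022.
\bibitem{ks} W.~Kautz and R.~Singleton. Nonrandom binary superimposed codes.
\emph{IEEE Transactions on Information Theory}, 1964.
\bibitem{kim} S.-J. Kim. Multi-task linear regression without eigenvalue lower
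bounds: Adaptivity, robustness and safety. Preprint, 2026.
\bibitem{kfal} N.~Konstantinov, E.~Frantar, D.~Alistarh, and C.~Lampert. On the
sample complexity of adversarial multi-source PAC learning. In \emph{ICML}, 2020.
\bibitem{maph} A.~Mitra, A.~Adibi, G.~J. Pappas, and H.~Hassani. Collaborative
linear bandits with adversarial agents: Near-optimal regret bounds. In
\emph{NeurIPS}, 2022. arXiv:2206.02834.
\bibitem{nem} A.~Nemirovski. Topics in non-parametric statistics. In
\emph{Lectures on Probability Theory and Statistics}. Springer, 2000.
\bibitem{qiao} M.~Qiao. Do outliers ruin collaboration? In \emph{ICML}, 2018.
\bibitem{qv} M.~Qiao and G.~Valiant. Learning discrete distributions from
untrusted batches. In \emph{ITCS}, 2018.
\bibitem{sykl} H.~Shao, X.~Yu, I.~King, and M.~R. Lyu. Almost optimal algorithms
for linear stochastic bandits with heavy-tailed payoffs. In \emph{NeurIPS}, 2018.
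\bibitem{scv} J.~Steinhardt, M.~Charikar, and G.~Valiant. Resilience: A
criterion for learning in the presence of arbitrary outliers. In \emph{ITCS}, 2018.
\bibitem{wei} T.~Weissman. The relationship between causal and noncausal
mismatched estimation in continuous-time AWGN channels. \emph{IEEE Transactions
on Information Theory}, 2010.
\bibitem{ycrb} D.~Yin, Y.~Chen, K.~Ramchandran, and P.~Bartlett.
Byzantine-robust distributed learning: Towards optimal statistical rates. In
\emph{ICML}, 2018.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lb} (Lower Bound of LinRUS)}\label{apx:lb}
It suffices to prove each term separately. Each time we bound the average risk
over a random instance. Sources that are not mentioned are honest and have empty
batches. Outside the first paragraph of Section~\ref{a1}, all honest sources
share one parameter $\theta^*$. Let $\Phi$ be the standard normal distribution
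function. Standard Gaussian noise belongs to every $\N_p$.

\subsection{The Terms $\min\{A,Nd\}$ and $d$}\label{a1}
Let all sources be honest, with $X_i=I_d$ and standard Gaussian noise. Draw the
$\theta_i^*$ independently and uniformly from $\{\pm a\}^d$, where
$a^2=\min\{1,A/(Nd)\}$. This is a valid instance with $\theta^\circ=0$. Each
sign is guessed wrongly with probability at least $\Phi(-1)$, and a wrong sign
costs at least $a^2$. The risk is thus at least $\Phi(-1)\min\{A,Nd\}$.

With a single nonempty batch and $a=1$, the same argument gives $\Phi(-1)d$.
This covers all remaining terms if $f\le2$. From now on assume $f\ge3$.

\subsection{The Term $d\sqrt f$ for Gaussian Noise}
Use \eqref{eq:grid} with $m=\lfloor\sqrt f\rfloor$. In scenario ``row $a$'', the
honest grid sources are those of row $a$, and $\theta^*=\alpha_a$. Their noises
$\beta_1,\dots,\beta_m$ are standard Gaussian and independent of $\theta^*$. The
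adversary recovers them from the honest reports, draws the other $\alpha_{a'}$,
and fills in the grid. Define scenario ``column $b$'' symmetrically.

All $2m$ scenarios produce the same reports. The sum of their risks is
\[
\E\sum_{a,b}\bigl(\|\hat\theta_{ab}-\alpha_a\|^2+\|\hat\theta_{ab}-\beta_b\|^2\bigr)
\ge\frac12\,\E\sum_{a,b}\|\alpha_a-\beta_b\|^2=m^2d.
\]
Hence one of them has risk at least $md/2$.

\subsection{The Term $df^{1/2+1/p}$}
Let $m=\lfloor\sqrt{f/3}\rfloor$ and $M=m^{1/p}$. We use $3m^2\le f$ sources,
each reporting the design $I_d$ unless stated otherwise.

\emph{Scenario 1.} Let $\theta^*=0$. A uniformly random set of $m^2$ of these
sources is honest. Independently, each has noise $N(0,M^2I_d)$ with probability
$1/m$, and zero noise otherwise. This noise is in $\N_p$. Let $K$ be the number
of nonzero honest responses, and call them $v_1,\dots,v_K$.

If $K\le2m$, the adversary places $m-1$ copies of each $v_k$ on uniformly random
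distinct sources among its $2m^2$. Its other sources report the response $0$. If
$K>2m$, it reports empty batches.

The event $\mathcal E=\{1\le K\le2m\}$ is determined by the reports. On
$\mathcal E$, let $T_k$ be the set of $m$ sources that report $v_k$. The
construction is invariant under permutations of the $3m^2$ sources. So, given
the reports, each member of $T_k$ is honest with probability $1/m$. The risk in
this scenario therefore satisfies
\[
R_1\ge\E\Bigl[\ind_{\mathcal E}\,\frac1m\sum_{k\le K}\sum_{i\in T_k}\|\hat\theta_i\|^2\Bigr].
\]

\emph{Scenario 2.} Draw reports as in Scenario 1, conditioned on $\mathcal E$.
Pick $k\in[K]$ uniformly and set $\theta^*=v_k$. The sources in $T_k$ are honest
and have zero noise. The rest of the $3m^2$ sources are adversarial and make the
drawn reports. Since $K\le2m$ and $\Pr(\mathcal E)\le1$,
\[
R_2\ge\E\Bigl[\ind_{\mathcal E}\,\frac1{2m}\sum_{k\le K}\sum_{i\in T_k}\|\hat\theta_i-v_k\|^2\Bigr],
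\]
where the expectation is under Scenario 1.

Now $\|x\|^2+\|x-v\|^2\ge\|v\|^2/2$ gives
$R_1+R_2\ge\frac14M^2d\,\E[K\ind_{\mathcal E}]$. Let $K'$ be binomial with
parameters $m^2-1$ and $1/m$. By Markov's inequality,
\[
\E[K\ind\{K>2m\}]=m\Pr(K'\ge2m)\le m/2 .
\]
As $\E K=m$, we obtain $\max\{R_1,R_2\}\ge dm^{1+2/p}/16$.

\subsection{The Terms $f\min\{d,N/f\}^{2/p}$ and $f$}
Let $1\le k\le\min\{d,N/f\}$ be an integer. Put $n=\lfloor f/2\rfloor$ and
$M=k^{1/p}$. Split $(k+1)n\le N$ sources uniformly at random into $k+1$ groups
of size $n$. For $j\le k$, group $j$ is honest, and each member has the single
covariate $e_j$. The last group is adversarial. Draw $\theta^*$ uniformly from
$\{\pm M\}^d$.

To generate the noise, pick $J\in[k]$ uniformly. Group $J$ has independent
$N(0,M^2)$ noise, and the other groups have none. This noise is in $\N_p$. The
adversary reads $J$ from the honest data. Each of its sources reports the
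covariate $e_J$ and an independent $N(-\theta_J^*,M^2)$ response.

Let $T$ be the set of $2n$ sources that report $e_J$, and let
$\mu_i\in\{\pm M\}$ be their means. Flipping $\theta_J^*$ and exchanging the
roles of the two halves of $T$ leaves the law of the reports and the means
unchanged. Given both, each half is therefore honest with probability $1/2$. The
risk is at least
\[
\frac12\,\E\sum_{i\in T}(\hat\theta_{i,J}-\mu_i)^2 .
\]
Reveal to the algorithm a uniformly random matching between the two halves, as
unordered pairs. The orientations of the pairs are then independent and uniform.
The best test of an orientation errs with probability $\Phi(-\sqrt2)$, and a
wrong sign costs at least $M^2$. The risk is thus at least
$\Phi(-\sqrt2)\,nk^{2/p}$.

The largest $k$ gives the last term of (i). For $k=1$, the noise is standard
Gaussian and the adversary is oblivious. This gives the term $f$ in (ii) and
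(iii). \qed

\section{Proof of Theorem~\ref{thm:miso} (Risk Analysis for MISO)}\label{apx:miso}
Two given sources share a cell in $L/(8f)$ partitions on average. By the
Chernoff bound, they exceed twice this number with probability at most
$e^{-L/(24f)}\le N^{-2}$. Each draw is therefore accepted with probability at
least $1/2$. All other steps take polynomial time.

Fix the accepted partitions, which are independent of the data. Call a cell
\emph{clean} if it is contained in $H$. An honest source $i$ meets an
adversarial source in at most $f\cdot L/(4f)=L/4$ partitions. Let $s_i$ be the
sum of $\|\phi_{i,l}-\theta_i^*\|_i^2$ over the partitions $l$ in which its cell
is clean, and put $r^2=4s_i/L$. Fewer than $L/4$ of these terms exceed $r^2$.
Hence more than $L/2$ of the $\phi_{i,l}$ lie within $r$ of $\theta_i^*$. Call
these estimates good.

Every good estimate has $r_{i,l}\le2r$. So more than half of the estimates lie
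within $2r$ of $\hat\theta_i$, and one of them is good. It follows that
$\|\hat\theta_i-\theta_i^*\|_i^2\le9r^2=36s_i/L$.

Write $\mu_i=X_i\theta_i^*$. A clean cell $G$ contributes to
$\sum_{i\in H}s_i$ the amount
\[
\|P_Gy_G-\mu_G\|^2=\|(I-P_G)\mu_G\|^2+Q_G(\eta)
\le\sum_{i\in G}\|\theta_i^*-\theta^\circ\|_i^2+Q_G(\eta).
\]
We have $\E Q_G(\eta)\le\operatorname{tr}P_G\le d$, and each partition has at
most $8f$ cells. Thus $\E\sum_{i\in H}s_i\le L(A+8df)$. \qed

\section{Proof of Theorem~\ref{thm:taco} (Risk Analysis for TACO)}\label{apx:taco}
We first prove four lemmas, which hold for every fixed data set. The law of the
noise is used only afterwards.

\begin{lma}[Tails after Deleting $f$ Sources]\label{lma:tail}
Let $w$ be an explanation, and let $I\subseteq S$ with $|S\setminus I|\le f$.
Then $Q_I(t)\le2\tau$. Moreover, for all $i\in I$ and $\Delta\in\R^d$,
\[
\langle X_i\Delta,t_i\rangle^2\le2D_i\bigl(\|\Delta\|_i^2+q\|\Delta\|_I^2\bigr).
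\]
\end{lma}
\begin{proof}
The event $\{B\subseteq I\}$ has probability at least $1-qf=1/2$. Given this
event, $B$ contains each element of $I$ independently with probability $q$.

Let $\Delta$ attain the maximum in \eqref{eq:Q} for $Q_I(t)$. Using the same
$\Delta$ in the formula for $Q_B(t)$ gives
$\E_B[Q_B(t)\mid B\subseteq I]\ge qQ_I(t)$. Since $Q_B\ge0$, we get
$Q_I(t)\le2q^{-1}\E_BQ_B(t)\le2\tau$.

For the second claim, take any $\Delta$ and condition on
$\{i\in B\subseteq I\}$. By \eqref{eq:Q},
\[
|\langle X_i\Delta,t_i\rangle|\le\|\Delta\|_B\sqrt{Q_B(t^{(i)})}.
\]
The conditional mean of $\|\Delta\|_B^2$ is at most
$\|\Delta\|_i^2+q\|\Delta\|_I^2$. The conditional mean of $Q_B(t^{(i)})$ is at
most $2D_i$, because $\Pr(B\subseteq I\mid i\in B)\ge1/2$. The Cauchy--Schwarz
inequality finishes the proof.
\end{proof}

For an explanation $w$, a source $i\in S$ and a set $G\subseteq S$, define
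\[
\kappa_i=8\|o_i\|^2+8D_i+\frac{20\rho}f,\qquad
\psi_w(G)=8(c_G+u_G)+\sum_{i\in G}\kappa_i .
\]
For every set $U$ with $|U|\le2f$, definition \eqref{eq:rho} gives
\begin{equation}\label{eq:kappa}
\sum_{i\in S\cap U}\kappa_i\le8(\|o\|^2+\tau)+40\rho\le48\rho .
\end{equation}

\begin{lma}[Agreement on Overlaps]\label{lma:pair}
Let $w,w'$ be explanations, $I=S\cap S'$ and $\Delta=\theta'-\theta$. Then
\[
\|\Delta\|_I^2\le40(\rho+\rho'),\qquad\text{and}\qquad
\|\Delta\|_G^2\le\psi_w(G)+\psi_{w'}(G)\quad\text{for all }G\subseteq I.
\]
\end{lma}
\begin{proof}
Lemma~\ref{lma:tail} applies to both explanations with this $I$. For $i\in I$,
\begin{equation}\label{eq:diff}
X_i\Delta=(o_i+b_i+t_i)-(o_i'+b_i'+t_i').
\end{equation}
Since $N-|I|\le2f$, we have $h_I\le2h(f)$. Hence
$Q_I(b)\le c_I+u_I\le16(M^2\Gamma+\sqrt f\,u)$. By Lemma~\ref{lma:tail} and the
Cauchy--Schwarz inequality,
\[
\|o\|+\sqrt{Q_I(b)}+\sqrt{Q_I(t)}\le\sqrt{(1+16+2)\rho}.
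\]
The same holds for $w'$. Applying $P_I$ to \eqref{eq:diff} gives
$\|\Delta\|_I\le\sqrt{19\rho}+\sqrt{19\rho'}$, which proves the first claim.

For the second claim, set
\[
Y=q|G|\,\|\Delta\|_I^2,\qquad Z=\sqrt{\|\Delta\|_G^2+Y},\qquad
K=\|o_G\|+\sqrt{Q_G(b)}+\Bigl(2\sum_{i\in G}D_i\Bigr)^{1/2},
\]
and define $K'$ in the same way. By \eqref{eq:Q}, Lemma~\ref{lma:tail} and the
Cauchy--Schwarz inequality,
\[
\Bigl|\sum_{i\in G}\langle X_i\Delta,o_i+b_i+t_i\rangle\Bigr|\le ZK .
\]
The same bound holds for $w'$ with $K'$. Take the inner product of
\eqref{eq:diff} with $X_i\Delta$ and sum over $G$. This gives
\[
\|\Delta\|_G^2\le Z(K+K')\le\tfrac12\bigl(\|\Delta\|_G^2+Y\bigr)+\tfrac12(K+K')^2 .
\]
Hence $\|\Delta\|_G^2\le2K^2+2K'^2+Y$. Finally,
\[
K^2\le4\Bigl(\|o_G\|^2+c_G+u_G+\sum_{i\in G}D_i\Bigr),
\]
and $Y\le20|G|(\rho+\rho')/f$ by the first claim.
\end{proof}

\begin{lma}[Conditional Variance]\label{lma:var}
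Let $w$ be a random explanation with finite support. Put $\pi_i=\Pr(i\in S)$ and
$\bar\theta_i=\E[\theta\mid i\in S]$, with $\bar\theta_i=\E\theta$ if $\pi_i=0$.
Then
\[
\E\sum_{i\in S}\|\bar\theta_i-\theta\|_i^2\le1500\,\E\rho(w).
\]
\end{lma}
\begin{proof}
Let $w'$ be an independent copy of $w$, and define $I$ and $\Delta$ as in
Lemma~\ref{lma:pair}. A variance is half the mean squared distance between two
independent copies. Therefore
\begin{equation}\label{eq:var}
\E\sum_{i\in S}\|\bar\theta_i-\theta\|_i^2
=\frac12\,\E\sum_{i\in I}\frac{\|\Delta\|_i^2}{\pi_i}.
\end{equation}
Since $\sum_i(1-\pi_i)\le f$, the set $U=\{i:0<\pi_i\le1/2\}$ has at most $2f$
elements. Let $J$ be the least positive integer with $2^J\ge\sqrt f$, so that
$2^J\le2\sqrt f$. We split the sum in \eqref{eq:var} into three ranges.

\emph{Large probabilities.} By Lemma~\ref{lma:pair}, the sources with
$\pi_i>1/2$ contribute at most $\E\|\Delta\|_I^2\le80\,\E\rho$.

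\emph{Intermediate probabilities.} For $1\le j<J$, let
$U_j=\{i:2^{-j-1}<\pi_i\le2^{-j}\}$ and $G_j=I\cap U_j$. By
Lemma~\ref{lma:pair} and symmetry, $U_j$ contributes at most
\[
2^j\,\E\|\Delta\|_{G_j}^2\le2^{j+1}\,\E\psi_w(G_j).
\]
We have $\E|G_j|=\sum_{i\in U_j}\pi_i^2\le2f4^{-j}$. Given $w$, each
$i\in S\cap U_j$ lies in $G_j$ with probability at most $2^{-j}$. By concavity
of $h$,
\[
\E\psi_w(G_j)\le16M^2d+64M^2h(2f4^{-j})+8\,\E u
+2^{-j}\,\E\sum_{i\in S\cap U_j}\kappa_i .
\]
Moreover, $\sum_{1\le j<J}2^{j+1}\le4\sqrt f$, and
\[
\sum_{j\ge1}2^{j+1}h(2f4^{-j})
\le4\sum_{j\ge1}2^{-j}\bigl(h(f)+jf\log4\bigr)\le16h(f).
\]
So this range contributes at most
\[
64M^2d\sqrt f+1024M^2h(f)+32\sqrt f\,\E u
+2\,\E\sum_{1\le j<J}\ \sum_{i\in S\cap U_j}\kappa_i .
\]

\emph{Small probabilities.} Let $U_*=\{i:0<\pi_i\le2^{-J}\}$. Apply
Lemma~\ref{lma:pair} to singletons. By symmetry and independence, $U_*$
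contributes at most
\[
\sum_{i\in U_*}\frac1{\pi_i}\E\bigl[\ind\{i\in S\cap S'\}\psi_w(\{i\})\bigr]
=\E\sum_{i\in S\cap U_*}\psi_w(\{i\}).
\]
We have $\E|S\cap U_*|\le2f\,2^{-J}\le2\sqrt f$ and
$\sum_{i\in S}u_{\{i\}}\le u$. Also
\[
\sqrt f\,h(1)=\sqrt f\log(eN/f)+\sqrt f\log f\le2h(f).
\]
So this range contributes at most
\[
32M^2d\sqrt f+256M^2h(f)+8\,\E u+\E\sum_{i\in S\cap U_*}\kappa_i .
\]

Add the three ranges and use \eqref{eq:kappa}. The total is at most
\[
80\,\E\rho+1280\bigl(M^2\Gamma+\sqrt f\,\E u\bigr)+96\,\E\rho
\le1456\,\E\rho. \qedhere
\]
\end{proof}

\begin{lma}[Existence of a Center]
The set $\bigcap_wC_w$ is nonempty.
\end{lma}
\begin{proof}
Take finitely many explanations, and let $\Theta$ be the convex hull of their
parameters. For $(\theta_i)\in\Theta^N$ and a distribution $\lambda$ on these
explanations, consider
\[
\E_{w\sim\lambda}\Bigl[\sum_{i\in S}\|\theta_i-\theta\|_i^2-1500\rho(w)\Bigr].
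\]
This function is continuous, convex in $(\theta_i)$ and linear in $\lambda$.
Both domains are compact and convex. By Lemma~\ref{lma:var}, its minimum over
$(\theta_i)$ is nonpositive for each $\lambda$. The minimax theorem gives one
$(\theta_i)$ for which it is nonpositive for all $\lambda$. Thus any finitely
many of the sets $C_w$ have a common point.

We may restrict each $\theta_i$ to the row space of $X_i$, since projecting onto
that space changes no constraint. All the sets $C_w$ are closed. After the
restriction, the set for the explanation $([N],0,y,0,0)$ is compact. The finite
intersection property gives the claim.
\end{proof}

For fixed batch sizes, the intersection depends semialgebraically on the data.
The output of TACO can therefore be selected measurably.

We now bound the risk. Let $o_i=X_i(\theta_i^*-\theta^\circ)$, and consider the
true explanation $w_*=(H,\theta^\circ,o,b,t)$. Its cost depends only on the
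honest data. Since the output lies in $C_{w_*}$,
\begin{equation}\label{eq:final}
\sum_{i\in H}\|\hat\theta_i-\theta_i^*\|_i^2\le3000\,\rho(w_*)+2A .
\end{equation}

For the body, fix $G\subseteq H$ and let $g$ be an independent standard Gaussian
vector. Then
\[
\E e^{Q_G(b)/(4M^2)}=\E e^{\langle P_Gg,b_G\rangle/(\sqrt2M)}
\le\E e^{\|P_Gg\|^2/4}\le2^{d/2}.
\]
Using $x_+\le e^{x-1}$, we get $\E u_G\le(4/e)M^2e^{-2h_G}$. By
\eqref{eq:kraft}, $\E u\le5M^2$.

For the tail, fix $B\subseteq H$. Then
$\E Q_B(t)\le\nu\operatorname{tr}P_B\le\nu d$. Similarly, $\E Q_B(t^{(i)})$ is
at most $\nu$ times the trace of the $i$-th diagonal block of $P_B$. Hence
$\sum_{i\in B}\E Q_B(t^{(i)})\le\nu d$. Since
\[
\sum_{i\in H}D_i=\frac1q\,\E_B\sum_{i\in B}Q_B(t^{(i)}),
\]
we obtain $\E\tau\le2\nu d/q=4\nu df$. Therefore
$\E\rho(w_*)\le A+6M^2\Gamma+4\nu df$, and \eqref{eq:final} gives
\eqref{eq:taco}.

Finally, let the noise be in $\N_p$. If $p=\infty$, take $M=1$ and $t=0$.
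Otherwise, put $b_i=\eta_i\ind\{\sigma_i\le M\}$ and
$t_i=\eta_i\ind\{\sigma_i>M\}$. Conditioning on the scales shows that $b$ is
$M$-sub-Gaussian and that
\[
\E\langle v,t\rangle^2\le\sum_{i\in H}\E\bigl[\sigma_i^2\ind\{\sigma_i>M\}\bigr]\|v_i\|^2
\le M^{2-p}\|v\|^2 .
\]
With $M^p=df/\Gamma$,
\[
M^2\Gamma=M^{2-p}df=(df)^{2/p}\Gamma^{1-2/p}
\le df^{\frac12+\frac1p}+fd^{\frac2p}\bigl(\log\tfrac{eN}f\bigr)^{1-\frac2p}.
\]
This proves the second bound of the theorem. \qed

\section{Proof of Theorem~\ref{thm:soup} (Risk Analysis for SOUP)}\label{apx:soup}
The next lemma follows from a known identity for mismatched estimation
(Weissman, 2010). We give the short proof.

\begin{lma}\label{lma:mix}
If $z\sim N(\mu,2I)$ and $\lambda$ is a fixed distribution with finite support,
then
\[
\E\|\mathrm{Mix}(\lambda,z)-\mu\|^2
\le4\,\E\log\frac{\varphi(z-\mu)}{\sum_c\lambda(c)\varphi(z-c)}.
\]
\end{lma}
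\begin{proof}
We can write $Z_s=s\mu+\sqrt2B_s$, where $B$ is a standard Brownian motion. Let
\[
\Lambda_s=\sum_c\lambda(c)\exp\Bigl(\frac{\langle c-\mu,B_s\rangle}{\sqrt2}
-\frac{s\|c-\mu\|^2}4\Bigr).
\]
The summands are proportional to the weights that define $m_s$. Also
$\Lambda_0=1$ and $\Lambda_1=\sum_c\lambda(c)\varphi(z-c)/\varphi(z-\mu)$. By
It\^o's formula,
\[
d\log\Lambda_s=\frac{\langle m_s-\mu,dB_s\rangle}{\sqrt2}-\frac{\|m_s-\mu\|^2}4\,ds .
\]
The stochastic integral has mean zero, because $m_s$ is bounded. Hence
$\E\int_0^1\|m_s-\mu\|^2ds=-4\,\E\log\Lambda_1$. Jensen's inequality gives the
claim.
\end{proof}

Condition on the adversarial reports. This does not change the law of the honest
noise. Write $\mu_i=X_i\theta_i^*$. For $i\in H$, the vector $y_i''$ has law
$N(\mu_i,2I)$. It is independent of $y'$ and of $y_1'',\dots,y_{i-1}''$, and so
it is independent of $\lambda_i$. Lemma~\ref{lma:mix} gives
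\[
R(\mathrm{SOUP})\le4\,\E\sum_{i\in H}\log\frac{\varphi(y_i''-c_i^H)}{a_i}
+4\,\E\sum_{i\in H}\log\frac{\varphi(y_i''-\mu_i)}{\varphi(y_i''-c_i^H)}.
\]
All terms are integrable, since they grow at most quadratically in Gaussian
variables.

Each update preserves the total weight of the sets that contain $i$, so
$W_N(H)\le1$. The first sum equals $\log(W_N(H)/W_0(H))$. By \eqref{eq:kraft},
it is at most $2h(f)+\log3.2$. The second term, including its factor $4$, equals
\[
\E\|P_Hy_H'-\mu_H\|^2=\|(I-P_H)\mu_H\|^2+2\operatorname{tr}P_H\le A+2d .
\]
Since $4\log3.2<5$, the theorem follows. \qed

\section{Proof of Proposition~\ref{prop:lpn} (Hardness of the Sub-Gaussian Rate)}\label{apx:lpn}
Suppose that such an algorithm exists. Fix $\gamma\in(1/2,\gamma_0)$, and let
$k=\lceil n^\gamma\rceil$ with $n$ large. Use as features all multilinear
monomials of degree at most $2k$ in $x\in\{0,1\}^n$. Their number satisfies
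$4^k\le d\le(n+1)^{2k}$. Set
\[
N=d^4,\qquad \varepsilon=2e^{-2k^2/n},\qquad f=\lceil N\sqrt\varepsilon\rceil .
\]
Draw $N$ samples $(x_i,z_i)$. Obtain $y_i$ by flipping $z_i$ independently with
probability $1/6$. Source $i$ reports the features of $x_i$ and the response
$y_i$. Run the algorithm, and let $F$ be the fraction of indices $i$ at which
the sign of the fitted value equals $z_i$.

Suppose first that the samples come from LPN. Then $y_i$ is
$(-1)^{\langle s,x_i\rangle}$ flipped with probability $1/4$, so its mean is
$\frac12(-1)^{\langle s,x_i\rangle}$. Call $i$ honest if the integer
$\langle s,x_i\rangle$ is within $k$ of $\|s\|_1/2$. There are at most $2k+1$
such integers. On them, the mean agrees with a polynomial of degree at most
$2k$, and hence with one linear function of the features.

Given $s$ and the $x_i$, the noise entries are independent and centered, and
each lies in an interval of length two. The noise is therefore in $\N_\infty$.
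By the inequalities of Hoeffding and Markov, at most $f$ sources are not honest
with probability at least $1-\sqrt\varepsilon$.

Both $1/d$ and $\varepsilon$ decay faster than any power of $n$, while
$\log(Nd)$ is polynomial in $n$. The assumed risk bound is therefore $o(N)$. A
wrong sign on an honest source costs at least $1/4$. So, with probability
$1-o(1)$, the fitted signs agree with the parity on all but $o(N)$ samples, and
$F\ge7/8-o(1)$.

Suppose instead that the labels are uniform. Given the input of the algorithm,
the $z_i$ are independent, and each equals $y_i$ with probability $5/6$. Then
$F\le5/6+o(1)$ with probability $1-o(1)$.

Thresholding $F$ thus solves LPN in time $2^{O(k\log n)}$. This is less than
$2^{n^{\gamma_0}}$ for large $n$, contrary to the assumption. \qed

\end{document}
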